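\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rem}[1]{\par\medskip\noindent\textsc{Remark #1.} }
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\title{Efficient estimation in a stratified regression model with censored data and a vanishing proportion of observed strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the stratified proportional intensity model, every stratum has its own unknown baseline intensity. We study this model when the stratum is recorded for about $m$ out of $n$ individuals and $m/n$ may tend to zero. For positive baseline intensities of H\"older smoothness $s$, we prove that the semiparametric information bound can be attained uniformly if and only if $m/n^{(2s+1)/(4s+1)}\to\infty$. Above this threshold, we construct asymptotically normal and efficient estimators of the regression parameter and of the cumulative baseline intensities, together with consistent variance estimators. A treatment effect is then estimated at rate $(nm)^{-1/4}$ or faster, whereas the complete cases give $m^{-1/2}$.
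\end{abstract}

\section{Introduction}

This paper determines how many strata must be observed for efficient estimation to be possible in the stratified proportional intensity model.

In this extension of the model of Cox (1972), the population is divided into $K\ge2$ strata. An individual of stratum $k$ with covariate $X\in\mathbb R^p$ fails with intensity
\begin{equation}\label{model}
\lambda_k(t)\exp(\beta^\top X),
\end{equation}
where $\beta$ and the functions $\lambda_k$ are unknown. When all strata are recorded, the partial likelihood and the Breslow estimator provide estimates of $\beta$ and of $\Lambda_k=\int_0^\cdot\lambda_k$. If the stratum is expensive to ascertain, it may be recorded for only a small part of a large cohort. We call these individuals \emph{labelled}, and write $m$ for their expected number in a sample of size $n$.

Dupuy and Leconte (2009) showed that regression calibration is asymptotically biased in this problem. Detais and Dupuy (2008) added a logistic model for the stratum. Their main theorem (Theorem 4.2 there) states that a nonparametric maximum likelihood estimator of $\beta$ is asymptotically normal and efficient, provided that the labelling probability is bounded away from zero. Related efficiency results are due to Bickel and Ritov (1993) for direct and indirect observations, Nan, Emond and Wellner (2004) for Cox models with missing data, Ma and Wang (2012) for mixtures with known weights, and Wong, Zeng and Lin (2022) for latent-class survival models. Vanishing labelling probabilities have been treated by Kallus and Mao (2020), Zhang, Chakrabortty and Bradic (2021) and Testa et al.\ (2025), in missing-outcome problems where the labelled sample determines the rate. Chen (2026) studies likelihood-based gains from adding a massive auxiliary sample to a tiny one. To our knowledge, no existing result covers model (\ref{model}) with $m/n\to0$. The difficulty is that the unlabelled individuals carry information of order $n$ in some directions of an infinite-dimensional parameter and none in others, and that these directions depend on the parameter.

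We replace the lower bound on the labelling probability by the condition
\begin{equation}\label{thr}
m\big/n^{(2s+1)/(4s+1)}\longrightarrow\infty ,
\end{equation}
where $s$ is the smoothness of the $\lambda_k$. For Lipschitz intensities, this reads $m\gg n^{3/5}$. Under (\ref{thr}), we construct an estimator that is asymptotically normal with the efficient variance, uniformly over H\"older classes. When (\ref{thr}) fails, we prove that no such estimator exists. If $m/n$ stays away from zero, our estimator only needs continuous intensities, so the setting of Detais and Dupuy is included. We also evaluate the efficient variance, which can be smaller than that of the complete-case estimator by a power of $m/n$.

The construction uses an information operator, as in Murphy (1995), and one-step estimation with sample splitting (Schick, 1986), with separate subsamples for separate tasks as in Newey and Robins (2018). Weighting martingale residuals by an estimated inverse intensity is familiar from Huffer and McKeague (1991). That information bounds can be unattainable was shown by Ritov and Bickel (1990), and our lower bound compares two mixtures in the manner of Robins et al.\ (2009).

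Section 2 gives the model and the assumptions, and Section 3 defines the estimator. Section 4 states the asymptotic results, and Section 5 discusses their scope. All proofs are in the Appendix.

\section{Data structure and model assumptions}

Let $T^0$ be a failure time, $C$ a censoring time, $S\in\mathcal K=\{1,\dots,K\}$ the stratum, and $R$ the indicator that $S$ is recorded. The covariates are $Z=(X,W)$, where $X$ and $W$ may have components in common. The study ends at time $\tau<\infty$. Put $T=\min(T^0,C,\tau)$, $\Delta=1\{T^0\le\min(C,\tau)\}$, $N(t)=\Delta1\{T\le t\}$ and $Y(t)=1\{T\ge t\}$. We observe $n$ independent copies of $\mathcal O=(T,\Delta,U)$, where $U=(Z,R,RS)$. Let
\[
\pi_{k,\gamma}(W)=\frac{\exp(\gamma_k^\top W)}{\sum_{j}\exp(\gamma_j^\top W)},\qquad\gamma_K=0,
\]
and write $\gamma=(\gamma_1,\dots,\gamma_{K-1})$, $\xi=(\beta,\gamma)$ and $\theta=(\xi,\lambda_1,\dots,\lambda_K)$.

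The underlying law $P$, and with it $\theta$, may change with $n$. The dimensions, $K$, $\tau$ and the constants $s,L>0$ below are fixed. We write $Pf$ for expectations, $\rho=\rho_n=P(R=1)>0$ and $m=n\rho$. Our assumptions are as follows.
\begin{description}
\item[(a)] $P(S=k\mid Z)=\pi_{k,\gamma}(W)$, and $T^0$ has intensity (\ref{model}) given $Z$ and $S=k$. Given $Z$, the pair $(R,C)$ is independent of $(S,T^0)$. The law of $(Z,R,C)$, called the design, is unknown and does not involve $\theta$.
\item[(b)] $|X|,|W|,|\xi|\le L$. The eigenvalues of $\mathrm{Var}(X)$ and $P[WW^\top]$ are at least $1/L$.
\item[(c)] Almost surely, $P(C\ge\tau\mid Z)\ge1/L$ and $P(R=1,C\ge\tau\mid Z)\ge\rho/L$.
\item[(d)] On $[0,\tau]$, $\lambda_k\ge1/L$. The derivatives of $\lambda_k$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and the last one is H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$.
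\item[(e)] $n\rho^{2+1/(2s)}\to\infty$. This is equivalent to (\ref{thr}).
\item[(f)] $\liminf\rho_n>0$, $\theta$ does not depend on $n$, the $\lambda_k$ are continuous, and the $\Lambda_k$ are strictly increasing.
\end{description}
We call (a)--(e) \emph{Case I}, and (a)--(c) with (f) \emph{Case II}. For a given sequence $(\rho_n)$, let $\mathcal P_n(s,L)$ be the set of laws satisfying (a)--(d). A limit that holds along every sequence in these sets holds uniformly over them.

\rem1 Case II with a fixed design is the setting of Detais and Dupuy, when their missing-at-random condition is understood as conditional independence given $Z$. We use none of their results and make no claim about their estimator. A likelihood that lets every stratum jump at each unlabelled failure time is of the kind that Ma and Wang (2012) found to be inconsistent for mixtures with known weights.

\section{One-step estimation}

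For $y\in\mathbb R^K$, suppressing the argument $U$, let
\[
g_k(\xi,y)=e^{\beta^\top X}\left[R1\{S=k\}+(1-R)\frac{\pi_{k,\gamma}(W)\exp(-e^{\beta^\top X}y_k)}{\sum_j\pi_{j,\gamma}(W)\exp(-e^{\beta^\top X}y_j)}\right].
\]
By (a), given $(U,C)$ the process $N$ has intensity $Y\alpha_\theta$, where
\[
\alpha_\theta(t)=\sum_kg_k(\xi,\Lambda(t))\lambda_k(t),\qquad\Lambda=(\Lambda_1,\dots,\Lambda_K).
\]
To treat the label in the same notation, we adjoin $K$ isolated points $\partial_1,\dots,\partial_K$ to $[0,\tau]$ and set
\[
Y(\partial_k)=R,\qquad N\{\partial_k\}=R1\{S=k\},\qquad\alpha_\theta(\partial_k)=\pi_{k,\gamma}(W).
\]
Let $\nu$ be Lebesgue measure on $[0,\tau]$ plus a unit mass at each $\partial_k$. Integrals against $dN$ or $d\nu$ extend over the enlarged set. Up to a term free of $\theta$, the log-likelihood of $\mathcal O$ is $\int\log\alpha_\theta\,dN-\int Y\alpha_\theta\,d\nu$.

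A direction is a vector $h=(a,b_1,\dots,b_K)$, where $a=(a_\beta,a_\gamma)$ perturbs $\xi$ and $b_k$ perturbs $\lambda_k$. Put $B_k(t)=\int_0^tb_k$. With the convention $0/0=0$, define
\[
\|h\|_\theta^2=|a|^2+\sum_k\int_0^\tau\frac{b_k^2}{\lambda_k},\quad
\|h\|_{\theta,\infty}=|a|+\max_k\Big\|\frac{b_k}{\lambda_k}\Big\|_\infty,\quad
[h]=|a|+\max_k\|B_k\|_\infty .
\]
Let $H_\theta$ be the Hilbert space of directions with $\|h\|_\theta<\infty$. The derivative of $\alpha_\theta$ in direction $h$ is
\begin{equation}\label{der}
\dot\alpha_\theta h(t)=\sum_k\big\{g_kb_k(t)+\lambda_k(t)\nabla g_k\cdot(a,B(t))\big\},\qquad
\dot\alpha_\theta h(\partial_k)=\nabla_\gamma\pi_{k,\gamma}\cdot a_\gamma ,
\end{equation}
where $g_k$ and $\nabla g_k$ are evaluated at $(\xi,\Lambda(t))$. For a probability measure $\mu$ on the observations, set
\[
f_{\theta,h}=\frac{\dot\alpha_\theta h}{\alpha_\theta},\qquad
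\Psi_\theta(f)=\int f\,(dN-Y\alpha_\theta\,d\nu),\qquad
I_{\mu,\theta}(h,\ell)=\mu\int Yf_{\theta,h}f_{\theta,\ell}\,\alpha_\theta\,d\nu .
\]
The score in direction $h$ is $\Psi_\theta(f_{\theta,h})$, and $I=I_{P,\theta}$ is the Fisher information.

The target $\Phi(\theta)$ is any fixed vector of distinct entries, chosen among the coordinates of $\xi$ and the values $\Lambda_k(t)$ with $0<t\le\tau$. The main example is $\Phi(\theta)=\beta$. Note that $\Phi$ is linear. Split the sample into three groups whose sizes differ by at most one, with empirical measures $\mathbb P_1,\mathbb P_2,\mathbb P_3$. In Case II, take $s=1/2$ in what follows.

\emph{Step 1.} From the $\wh m$ labelled individuals of group 1, compute the stratified partial likelihood estimator $\wt\beta$, the logistic maximum likelihood estimator $\wt\gamma$, and the Breslow estimators $\check\Lambda_k$. Divide $[0,\tau]$ into $D=\lceil\wh m^{1/(2s+1)}\rceil$ equal cells. Let $(\varphi_j)$ consist of the orthonormal Legendre polynomials of degree less than $\lceil s\rceil$ on each cell, and write $\Pi G=\sum_j\varphi_j\int_0^\tau\varphi_j\,dG$. The preliminary estimator is
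\[
\wt\theta=(\wt\beta,\wt\gamma,\wt\lambda_1,\dots,\wt\lambda_K),\qquad\wt\lambda_k=\Pi\check\Lambda_k+\wh m^{-1/2}.
\]

\emph{Step 2.} For $\phi=u^\top\Phi$, let $\wh h\in H_{\wt\theta}$ solve the linear equation
\begin{equation}\label{hhat}
I_{\mathbb P_2,\wt\theta}(\wh h,\ell)=\phi(\ell)\qquad\text{for all }\ell\in H_{\wt\theta}.
\end{equation}

\emph{Step 3.} Estimate $\phi(\theta)$ by $\phi(\wt\theta)+\mathbb P_3\Psi_{\wt\theta}(f_{\wt\theta,\wh h})$, and its asymptotic variance by $\phi(\wh h)$.

Repeat these steps for the three cyclic orderings of the groups, and average with weights proportional to the size of the group used in Step 3. The two averages have the form $u^\top\wh\Phi_n$ and $u^\top\wh\Sigma_nu$, which defines $\wh\Phi_n$ and the symmetric matrix $\wh\Sigma_n$. They may be given arbitrary values when a step is undefined.

\begin{theorem}\label{exist}
In Cases I and II, with probability tending to one, $\wt\theta$ exists, the $\wt\lambda_k$ are positive, and (\ref{hhat}) has a unique solution. Moreover,
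\[
[\theta-\wt\theta]=O_p(m^{-1/2}),\qquad\max_k\|\wt\lambda_k-\lambda_k\|_\infty=o_p(1),\qquad\|\theta-\wt\theta\|_{\wt\theta}=o_p(\sqrt\rho).
\]
\end{theorem}

\section{Asymptotic properties}

The information bound for $\Phi(\theta)$ is the symmetric matrix $\Sigma_n=\Sigma_n(P)$ given by
\[
u^\top\Sigma_nu=\sup_{h\in H_\theta\setminus\{0\}}\frac{\{u^\top\Phi(h)\}^2}{I(h,h)} .
\]
Scores for $\theta$ are centred given $(Z,R,C)$, so the bound is the same whether or not the design is known. For a fixed $P$ it is the usual semiparametric bound. When $\rho\to0$, its eigenvalues may diverge at different rates.

We therefore make the meaning of efficiency explicit. A \emph{local alternative} has the same design as $P$ and parameter $\theta_n'=\theta+h_n/\sqrt n$, where $I(h_n,h_n)=O(1)$ and $\|h_n\|_{\theta,\infty}=o(\sqrt n)$. It need not satisfy (d). An estimator $\Phi_n^\dagger$ is \emph{regular} if $\sqrt n\,\Sigma_n^{-1/2}\{\Phi_n^\dagger-\Phi(\theta_n')\}$ has the same limit law under all local alternatives.

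\begin{theorem}\label{main}
In Cases I and II,
\begin{equation}\label{clt}
\sqrt n\,\Sigma_n^{-1/2}\{\wh\Phi_n-\Phi(\theta)\}\longrightarrow\mathcal N(0,\Id)\quad\text{in distribution}.
\end{equation}
The estimator is regular, and the limit law of any regular estimator is the convolution of $\mathcal N(0,\Id)$ with another law.
\end{theorem}

The next result shows that Wald confidence regions are valid without knowledge of the rate of convergence.

\begin{theorem}\label{var}
In Cases I and II, $\Sigma_n^{-1/2}\wh\Sigma_n\Sigma_n^{-1/2}\to\Id$ in probability.
\end{theorem}

Condition (e) cannot be weakened, even for estimators that know $s$, $L$ and the design.

\begin{theorem}\label{nec}
Let $\Phi(\theta)=\beta$, and fix $s>0$, $K\ge2$ and the dimensions of $X$ and $W$.

(i) If $(\rho_n)$ violates (e), there is an $L$ such that no estimator satisfies (\ref{clt}) along every sequence in $\mathcal P_n(s,L)$.

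(ii) If $m/\sqrt n\to\infty$ and $m=O(n^{(2s+1)/(4s+1)})$, then for every $x>0$ there is an $L$ such that
\[
\liminf_{n\to\infty}\ \inf_{\beta_1^\dagger}\ \sup_{P\in\mathcal P_n(s,L)}P\Big\{\sqrt n\,|\beta_1^\dagger-\beta_1|\ge x\,\Sigma_{n,11}(P)^{1/2}\Big\}\ge\frac14 ,
\]
where the infimum is over all estimators of the first coordinate $\beta_1$.
\end{theorem}

\rem2 The threshold has a simple reading. The labelled individuals estimate $\lambda_k$ with error $m^{-s/(2s+1)}$, and $I(h,h)^{1/2}$ can be as small as $\sqrt\rho\,\|h\|_\theta$. Condition (e) says exactly that $m^{-s/(2s+1)}=o(\sqrt\rho)$.

\medskip
It remains to evaluate the gain from the unlabelled individuals. Let $V$ consist of the components of $X$ that are not in $W$, and let $\beta_V$ be their coefficients. For an integer $J\ge2$, consider the condition
\begin{equation}\label{rich}
P\Big\{v^\top V-\sum_{j=0}^{J-2}\psi_j(W)e^{j\beta^\top X}\Big\}^2\ge|v|^2/L\quad\text{for all $v$ and all bounded functions }\psi_j .
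\end{equation}
For $J=2$ it says that $P[\mathrm{Var}(V\mid W)]\ge\Id/L$, which holds for a randomized treatment.

\begin{theorem}\label{rate}
Let $\Phi(\theta)=\beta_V$.

(i) Under (a)--(d) and (\ref{rich}), $\|\Sigma_n\|=O(\rho^{-1/(2J-2)})$. If (e) also holds, then
\[
\wh\beta_V-\beta_V=O_p\big\{n^{-1/2}(n/m)^{1/(4J-4)}\big\},
\]
which is $O_p\{(nm)^{-1/4}\}$ for $J=2$.

(ii) Let $2\le J\le K$, let $X=V$ be uniform on $J$ real numbers, and let $X$, $W$ and $R$ be independent. Assume (a), (b), $C\equiv\tau$, $\gamma=0$, $\lambda_k\equiv k$, and that $\beta\ne0$ is fixed. Then (\ref{rich}) holds for some $L$, and $\Sigma_n\asymp\rho^{-1/(2J-2)}$.
\end{theorem}

\rem3 The bound in (i) uses early failures, which occur before mortality has altered the composition of the risk set. The same feature identifies the mixed proportional hazards model (Elbers and Ridder, 1982), whose information bound is singular (Hahn, 1994).

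\section{Discussion}

Efficient estimation in model (\ref{model}) does not require a positive fraction of observed strata. The exact requirement is (\ref{thr}), whose exponent decreases from $1$ to $1/2$ as the intensities become smoother. No model is needed for the covariates, the censoring or the labelling probability. The intensities of different strata may cross or coincide, so the unlabelled data need not identify $\theta$.

Some limits of the results should be noted. In Case I the estimator uses $s$. Efficiency refers, as usual, to the model with unrestricted intensities. Theorem \ref{nec} concerns uniform attainment of the bound, and does not exclude attainment at particular laws. We have not determined the minimax risk below the threshold, and we have not treated labelling that depends on the outcome.

\section*{Appendix A. Proofs of Theorems}

We write $\lesssim$ for inequality up to a constant that does not depend on $n$, $U$ or the directions involved. In A.1 and A.2 we are in Case I or II, so that $\sqrt n\rho\to\infty$. Let $\Theta$ be the set of parameters with $|\xi|\le L'$, $0\le\lambda_k\le L'$ and $\Lambda_k(\tau)\ge1/L'$, for a sufficiently large fixed $L'$.

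\subsection*{A.1 Proof of Theorem \ref{exist}}

With $\bar X=(1,X^\top)^\top$, let
\[
\Gamma_0(\mu)=\mu[RWW^\top],\qquad\Gamma_k(\mu)=\mu[R1\{S=k\}Y(\tau)\bar X\bar X^\top],\quad k\in\mathcal K.
\]
By (a)--(c), for $\mu=P$ all their eigenvalues exceed $2c\rho$ for some $c>0$. Call $\mu$ \emph{admissible} if they exceed $c\rho$. The entries of $\Gamma_k(\mathbb P_j)$ have variance $O(\rho/n)=o(\rho^2)$. Hence each $\mathbb P_j$ is admissible with probability tending to one.

\begin{lemma}\label{basic}
For $\vartheta\in\Theta$, $h\in H_\vartheta$ and admissible $\mu$,
\begin{gather}
[h]\lesssim\|h\|_\vartheta,\qquad\int f_{\vartheta,h}^2\alpha_\vartheta\,d\nu\lesssim\|h\|_\vartheta^2,\qquad\|f_{\vartheta,h}\|_\infty\lesssim\|h\|_{\vartheta,\infty},\label{upper}\\
I_{\mu,\vartheta}(h,h)\gtrsim\rho\|h\|_\vartheta^2.\label{coer}
\end{gather}
If also $\vartheta+h\in\Theta$, then $r=\alpha_{\vartheta+h}-\alpha_\vartheta-\dot\alpha_\vartheta h$ satisfies
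\begin{equation}\label{remd}
\int\frac{r^2}{\alpha_\vartheta}\,d\nu\lesssim[h]^2\|h\|_\vartheta^2,\qquad\|r/\alpha_\vartheta\|_\infty\lesssim[h]\,\|h\|_{\vartheta,\infty}.
\end{equation}
\end{lemma}

\pf Let $\sum^*$ run over $k=S$ if $R=1$, and over all $k$ if $R=0$. For these $k$, on bounded sets, $g_k$ is bounded above and away from zero and has bounded first and second derivatives. The other $g_k$ vanish identically. Therefore, on $[0,\tau]$, we have $\alpha_\vartheta\asymp\sum^*\lambda_k$ and, by (\ref{der}) and Taylor's formula,
\[
|\dot\alpha_\vartheta h|\lesssim\sum\nolimits^*|b_k|+[h]\alpha_\vartheta,\qquad|r|\lesssim[h]\sum\nolimits^*|b_k|+[h]^2\alpha_\vartheta .
\]
At $\partial_k$ we have $\alpha_\vartheta\asymp1$, $|\dot\alpha_\vartheta h|\lesssim|a|$ and $|r|\lesssim|a|^2$. The Cauchy--Schwarz inequality gives (\ref{upper}) and (\ref{remd}).

For (\ref{coer}), a labelled individual of stratum $k$ has $f_{\vartheta,h}=b_k/\lambda_k+a_\beta^\top X$ on $[0,\tau]$. By the bound on $\Gamma_k(\mu)$, those with $Y(\tau)=1$ contribute at least a multiple of $\rho\{\int_0^\tau b_k^2/\lambda_k+|a_\beta|^2\Lambda_k(\tau)\}$. The points $\partial_k$ contribute the $\mu$-mean of $R$ times the variance of $k\mapsto a_{\gamma_k}^\top W$ under the weights $\pi_{k,\gamma}(W)$. Since $a_{\gamma_K}=0$, this variance is $\gtrsim\sum_k(a_{\gamma_k}^\top W)^2$, and the contribution is $\gtrsim\rho|a_\gamma|^2$.\fin

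The proof of the theorem has three steps.

\emph{(i) The Euclidean parameter.} We have $\wh m/m\to1/3$ in probability. The gradient at $\beta$ of the log partial likelihood is a martingale with variance $O(m)$. On the unit ball around $\beta$, each labelled failure contributes to the negative Hessian the covariance matrix of $X$ over its risk set, with weights $\gtrsim1/\wh m$. This risk set contains the individuals counted in $\Gamma_k(\mathbb P_1)$, where $k$ is the stratum of the failure. So, with probability tending to one, each contribution is $\gtrsim\Id$, and there are $\gtrsim m$ such failures. By concavity, $\wt\beta$ exists and $\wt\beta-\beta=O_p(m^{-1/2})$. The same argument applies to $\wt\gamma$, because the logistic score has variance $O(m)$ and its negative Hessian is $\gtrsim m\,\Id$ by the bound on $\Gamma_0(\mathbb P_1)$.

\emph{(ii) The intensities.} Condition on the $U_i$, which fixes $D$. We may assume $D\asymp m^{1/(2s+1)}$. Let $\Lambda_k^\circ$ be the Breslow estimator computed with the true $\beta$. With probability tending to one its denominators are $\gtrsim m$. After stopping, $\Lambda_k^\circ-\Lambda_k$ thus coincides on this event with a martingale $\mathcal M_k$ whose jumps are $\lesssim1/m$ and for which $d\langle\mathcal M_k\rangle\lesssim dt/m$. Write
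\begin{equation}\label{dec}
\wt\lambda_k-\lambda_k=(\Pi\Lambda_k-\lambda_k)+\Pi\mathcal M_k+\Pi(\check\Lambda_k-\Lambda_k^\circ)+\wh m^{-1/2}.
\end{equation}

The first term is uniformly $O(D^{-s})$ in Case I and $o(1)$ in Case II. It integrates to zero on each cell, so its primitive is $O(D^{-s-1})$ or $o(D^{-1})$, respectively. Both are $O(m^{-1/2})$.

The second term has expected squared $L_2$ norm $O(D/m)$. A martingale with jumps at most $j_0$ and predictable variation at most $v_0$ exceeds $x$ in absolute value at time $\tau$ with probability at most $2\exp\{-x^2/(2j_0x+2v_0)\}$ (van de Geer, 1995, Lemma 2.1). We apply this to the $O(D)$ martingales $\sqrt D\int\varphi_j\,d\mathcal M_k$, for which $j_0,v_0\lesssim D/m$. A union bound gives $\|\Pi\mathcal M_k\|_\infty=o_p(1)$. Next, $\Pi$ preserves the mass of each cell, and integration by parts gives $|\int\varphi_j\,d\mathcal M_k|\lesssim\sqrt D\|\mathcal M_k\|_\infty$. So the primitive of $\Pi\mathcal M_k$ is $\lesssim\|\mathcal M_k\|_\infty$, which is $O_p(m^{-1/2})$ by Doob's inequality.

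It follows that $\Lambda_k^\circ$ gives mass $O_p(1/D)$ to each cell, uniformly over the cells. By (i), $d\check\Lambda_k/d\Lambda_k^\circ=1+O_p(m^{-1/2})$ uniformly. Hence the last two terms of (\ref{dec}) are uniformly $O_p(m^{-1/2})$. This proves the first two bounds of the theorem.

\emph{(iii) The weighted norm.} In Case I, $\wt\lambda_k\ge1/(2L)$ with probability tending to one, and
\[
\|\theta-\wt\theta\|_{\wt\theta}^2=O_p(m^{-2s/(2s+1)})=O_p\big\{\rho\,(n\rho^{2+1/(2s)})^{-2s/(2s+1)}\big\}=o_p(\rho).
\]
In Case II, $\Pi$ produces a histogram. On a cell $E$ containing $n_E$ labelled failures of stratum $k$, we have $\wt\lambda_k\gtrsim D(n_E+1)/n>0$. Given $\wh m$, the count $n_E$ is binomial with success probability $p_E\gtrsim\int_E\lambda_k$, and $(n_E+1)^{-1}$ has mean at most $(\wh mp_E)^{-1}$. Summing over the cells gives $\int_0^\tau\lambda_k/\wt\lambda_k=O_p(1)$. Thus
\[
\int_0^\tau(\wt\lambda_k-\lambda_k)^2/\wt\lambda_k\le\|\wt\lambda_k-\lambda_k\|_\infty\int_0^\tau(1+\lambda_k/\wt\lambda_k)=o_p(1)=o_p(\rho).
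\]
In both cases $\wt\theta\in\Theta$ with probability tending to one. By (\ref{upper}), (\ref{coer}) and the Riesz representation theorem, (\ref{hhat}) then has a unique solution.\fin

\subsection*{A.2 Proof of Theorems \ref{main} and \ref{var}}

Let $\phi=u^\top\Phi$, where $u=u_n$ is any sequence of unit vectors. Then $\phi(h)=c_\xi^\top a+\sum_k\int_0^\tau c_kb_k$ with bounded $c_\xi$ and bounded step functions $c_k$. Let $h^*\in H_\theta$ solve $I(h^*,\cdot)=\phi$, and put
\[
f^*=f_{\theta,h^*},\qquad\sigma^2=I(h^*,h^*)=u^\top\Sigma_nu,\qquad\|f\|_P^2=P\int Yf^2\alpha_\theta\,d\nu .
\]
By (\ref{upper}), $\sigma^2\gtrsim|c_\xi|^2+\sum_k\int_0^\tau c_k^2\lambda_k\gtrsim1$, since the entries of $\Phi$ are distinct.

Suppose that $f(t)$ depends only on $(t,U)$, and $f(\partial_k)$ only on $(k,Z)$. Then $\Psi_\theta(f)$ is the sum of a centred multinomial term and a martingale integral orthogonal to it. Hence
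\begin{equation}\label{iso}
P\Psi_\theta(f)=0,\qquad P\Psi_\theta(f)^2\le\|f\|_P^2 .
\end{equation}
Equality holds for $f=f_{\theta,h}$, because then $\sum_kf(\partial_k)\pi_{k,\gamma}=0$.

We need two further lemmas. The first will give the Lindeberg condition.

\begin{lemma}\label{sup}
Let $\mu$ be admissible and $\vartheta\in\Theta$. Suppose that either $\rho\gtrsim1$ or the intensities of $\vartheta$ are $\gtrsim1$. If $I_{\mu,\vartheta}(h,\cdot)=\phi$ on $H_\vartheta$, then $\|h\|_{\vartheta,\infty}\lesssim\varsigma/\rho$, where $\varsigma=1+I_{\mu,\vartheta}(h,h)^{1/2}$.
\end{lemma}

\pf Write $f=f_{\vartheta,h}$ and $\alpha=\alpha_\vartheta$. Test the equation against directions that perturb only $\lambda_k$. By Fubini's theorem, for almost every $t$ with $\lambda_k(t)>0$,
\[
\mu[Yfg_k](t)=c_k(t)-\int_t^\tau\mu\Big[Yf\sum_j\lambda_j\frac{\partial g_j}{\partial y_k}\Big].
\]
The last integral is $\lesssim\mu\int Y|f|\alpha\,d\nu\lesssim\varsigma$ in absolute value. So
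\begin{equation}\label{pt}
|\mu[Yfg_k](t)|\lesssim\varsigma .
\end{equation}
Fix such a $t$, and set $\lambda_+=\sum_k\lambda_k$, $b_+=\sum_k|b_k|$ and $Q=\mu[Y(\sum_kg_kb_k)^2/\alpha]$. The labelled individuals give $Q\gtrsim\rho\sum_kb_k^2/\lambda_k\ge\rho b_+^2/\lambda_+$. Also $f=\sum_kg_kb_k/\alpha+O([h])$, and $[h]\lesssim\varsigma/\sqrt\rho$ by (\ref{coer}). Multiplying (\ref{pt}) by $|b_k|$, summing, and using the Cauchy--Schwarz inequality, we obtain
\[
Q\lesssim\varsigma b_++[h]\sqrt{Q\lambda_+}\lesssim\varsigma\sqrt{Q\lambda_+/\rho}.
\]
Thus $Q\lesssim\varsigma^2\lambda_+/\rho$ and $b_+\lesssim\varsigma\lambda_+/\rho$. This proves the lemma when the intensities are $\gtrsim1$.

If instead $\rho\gtrsim1$, it shows that $|f|\lesssim\varsigma$ when $R=0$. Then (\ref{pt}) gives
\[
|b_k/\lambda_k|\;\mu[R1\{S=k\}Ye^{\beta^\top X}]\lesssim\varsigma ,
\]
and admissibility completes the proof.\fin

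Write $\wh I=I_{\mathbb P_2,\wt\theta}$, $\bar I=I_{P,\wt\theta}$, $\wh f=f_{\wt\theta,\wh h}$, $\alpha=\alpha_\theta$, $\wt\alpha=\alpha_{\wt\theta}$ and $\delta=\theta-\wt\theta$. Here $P$ integrates over a new observation. Let $h$ depend only on group 1. Given that group, $\wh I(h,\cdot)$ is an average of i.i.d.\ elements of the dual of $H_{\wt\theta}$. By (\ref{upper}), their mean squared norm is $\lesssim\bar I(h,h)$. The variance formula in a Hilbert space gives
\begin{equation}\label{fluc}
\sup_{\|\ell\|_{\wt\theta}\le1}|(\wh I-\bar I)(h,\ell)|=O_p(n^{-1/2})\,\bar I(h,h)^{1/2}.
\end{equation}

\begin{lemma}\label{dir}
$\|\wh f-f^*\|_P=o_p(\sigma)$, $\ \bar I(\wh h,\wh h)=O_p(\sigma^2)$, and $\phi(\wh h)=\sigma^2\{1+o_p(1)\}$.
\end{lemma}

\pf \emph{Case I.} With probability tending to one, $\|\cdot\|_\theta$ and $\|\cdot\|_{\wt\theta}$ are uniformly equivalent, and $\alpha\asymp\wt\alpha\asymp1$. Write $\|h\|_I=I(h,h)^{1/2}$. By (\ref{der}),
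\[
\|\dot\alpha_{\wt\theta}h-\dot\alpha_\theta h\|_{L_2(\nu)}\lesssim\|\delta\|_\theta\|h\|_\theta\lesssim\rho^{-1/2}\|\delta\|_\theta\|h\|_I=o_p(1)\|h\|_I ,
\]
where we used (\ref{coer}) and Theorem \ref{exist}. That theorem also gives $\|\wt\alpha/\alpha-1\|_\infty=o_p(1)$. Consequently, uniformly in $h$ and $\ell$,
\begin{equation}\label{rel}
\|f_{\wt\theta,h}-f_{\theta,h}\|_P\le o_p(1)\|h\|_I,\qquad|(\bar I-I)(h,\ell)|\le o_p(1)\|h\|_I\|\ell\|_I .
\end{equation}
Let $\bar h$ solve $\bar I(\bar h,\cdot)=\phi$. From $\bar I(\bar h-h^*,\cdot)=(I-\bar I)(h^*,\cdot)$ and (\ref{rel}), we get $\|\bar h-h^*\|_I=o_p(\sigma)$. From $\wh I(\wh h-\bar h,\cdot)=(\bar I-\wh I)(\bar h,\cdot)$, (\ref{coer}) and (\ref{fluc}), we get
\[
\|\wh h-\bar h\|_I\lesssim\|\wh h-\bar h\|_{\wt\theta}=O_p\{\sigma/(\sqrt n\rho)\}=o_p(\sigma).
\]
So $\|\wh h-h^*\|_I=o_p(\sigma)$. The three claims follow from (\ref{rel}) and $\phi(\wh h)=I(h^*,\wh h)$.

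\emph{Case II.} By (\ref{coer}), $\sigma\asymp1$, and $\wh I(\wh h,\wh h)\lesssim1$ with probability tending to one. For $\eta=(a,\eta_1,\dots,\eta_K)$, write $\eta\lambda=(a,\eta_1\lambda_1,\dots,\eta_K\lambda_K)$. Lemma \ref{sup} gives $h^*=\eta^*\lambda$ and $\wh h=\wh\eta\wt\lambda$ with $\eta^*$ and $\wh\eta$ uniformly bounded.

The following estimates are uniform over bounded sets of $\eta$ and $\zeta$ in the supremum norm. The functions $f=f_{\theta,\eta\lambda}$ and $\wt f=f_{\wt\theta,\eta\wt\lambda}$ are bounded. By (\ref{der}) and Theorem \ref{exist}, $\wt f\wt\alpha-f\alpha$ and $\wt\alpha-\alpha$ are uniformly $o_p(1)$. Hence so is $(\wt f-f)\alpha$, and
\[
\|\wt f-f\|_P=o_p(1),\quad\bar I(\eta\wt\lambda,\zeta\wt\lambda)=I(\eta\lambda,\zeta\lambda)+o_p(1),\quad\phi(\eta\wt\lambda)=\phi(\eta\lambda)+o_p(1).
\]
Take $\zeta=\wh\eta-\eta^*$ and apply (\ref{fluc}) to $\eta^*\wt\lambda$. Then
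\[
\wh I(\zeta\wt\lambda,\zeta\wt\lambda)=\phi(\zeta\wt\lambda)-\wh I(\eta^*\wt\lambda,\zeta\wt\lambda)=\phi(\zeta\lambda)-I(h^*,\zeta\lambda)+o_p(1)=o_p(1).
\]
By (\ref{coer}), $\|\zeta\wt\lambda\|_{\wt\theta}=o_p(1)$. As $\zeta$ is bounded, also $\|\wh\eta\lambda-h^*\|_\theta=o_p(1)$. The three claims follow from the uniform estimates applied to $\wh\eta$.\fin

\emph{Asymptotic linearity.} The error of the estimator in Step 3 equals
\[
\mathbb P_3\Psi_\theta(f^*)+(\mathbb P_3-P)\{\Psi_{\wt\theta}(\wh f)-\Psi_\theta(f^*)\}+\{P\Psi_{\wt\theta}(\wh f)-\phi(\delta)\}.
\]
For the second term, note that
\[
\Psi_{\wt\theta}(\wh f)-\Psi_\theta(f^*)=\Psi_\theta(\wh f-f^*)+\int Y\wh f(\alpha-\wt\alpha)\,d\nu .
\]
By (\ref{iso}) and Lemma \ref{basic}, the $L_2(P)$ norm of this function is
\[
\lesssim\|\wh f-f^*\|_P+\bar I(\wh h,\wh h)^{1/2}\|\delta\|_{\wt\theta}=o_p(\sigma).
\]
Conditioning on groups 1 and 2 shows that the second term is $o_p(\sigma/\sqrt n)$.

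Since $\phi(\delta)=\wh I(\wh h,\delta)$, (\ref{iso}) and (\ref{remd}) show that the third term is
\[
P\int Y\wh f(\alpha-\wt\alpha)\,d\nu-\wh I(\wh h,\delta)=(\bar I-\wh I)(\delta,\wh h)+O\big\{\bar I(\wh h,\wh h)^{1/2}[\delta]\,\|\delta\|_{\wt\theta}\big\}.
\]
By (\ref{coer}), $\|\wh h\|_{\wt\theta}=O_p(\sigma/\sqrt\rho)$. By (\ref{fluc}) with $h=\delta$ and Theorem \ref{exist}, both parts are therefore
\[
O_p(\sigma m^{-1/2})\|\delta\|_{\wt\theta}=o_p(\sigma/\sqrt n).
\]
Averaging over the three orderings gives
\begin{equation}\label{lin}
\frac{\sqrt n}{\sigma}\,u^\top\{\wh\Phi_n-\Phi(\theta)\}=\frac1{\sigma\sqrt n}\sum_{i=1}^n\Psi_\theta(f^*)(\mathcal O_i)+o_p(1).
\end{equation}

\emph{Normality and variance estimation.} The variable $\Psi_\theta(f^*)/\sigma$ has mean zero and variance one. By Lemma \ref{sup}, it is bounded by $O(1/\rho)=o(\sqrt n)$. Lindeberg's theorem shows that (\ref{lin}) converges to $\mathcal N(0,1)$. Choosing $u$ proportional to $\Sigma_n^{-1/2}v$ for a fixed $v$, we obtain (\ref{clt}) by the Cram\'er--Wold device. With the same choice, the last claim of Lemma \ref{dir} gives $v^\top\Sigma_n^{-1/2}\wh\Sigma_n\Sigma_n^{-1/2}v\to|v|^2$. This proves Theorem \ref{var}.

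\emph{Efficiency.} For a local alternative, put $w=\alpha_{\theta_n'}/\alpha-1$. Lemma \ref{basic} gives $\|w\|_\infty\to0$ and
\[
\|\sqrt nw-f_{\theta,h_n}\|_P\lesssim\|h_n\|_\theta^2/\sqrt n\lesssim1/(\sqrt n\rho)\to0 .
\]
The log-likelihood ratio is $\sum_i\Psi_\theta(w)(\mathcal O_i)-\{\frac12+o(1)\}\sum_i\int w^2\,dN_i$. The last sum has mean $n\|w\|_P^2$ and variance $\lesssim n\|w\|_\infty^2\|w\|_P^2\to0$. So the log-likelihood ratio equals
\begin{equation}\label{lan}
n^{-1/2}\sum_i\Psi_\theta(f_{\theta,h_n})(\mathcal O_i)-\tfrac12I(h_n,h_n)+o_p(1).
\end{equation}
Along subsequences, (\ref{lin}) and (\ref{lan}) are jointly asymptotically normal, with covariance $\lim\phi(h_n)/\sigma$. Regularity follows from Le Cam's third lemma.

Finally, let $h_{n,v}$ solve $I(h_{n,v},\cdot)=v^\top\Sigma_n^{-1/2}\Phi$. Then $I(h_{n,v},h_{n,v})=|v|^2$ and $\Sigma_n^{-1/2}\Phi(h_{n,v})=v$. By Lemma \ref{sup}, $h_{n,v}$ defines a local alternative. For these alternatives, (\ref{lan}) has the form $v^\top\mathcal Z_n-|v|^2/2+o_p(1)$ with $\mathcal Z_n\to\mathcal N(0,\Id)$. In such experiments, any estimator of $v$ whose error has a limit law free of $v$ has $\mathcal N(0,\Id)$ as a convolution factor of that law (van der Vaart and Wellner, 1996, Theorem 3.11.2).\fin

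\subsection*{A.3 Proof of Theorem \ref{nec}}

After passing to a subsequence, we may assume that $n\rho^{2+1/(2s)}$ is bounded, so $\rho\to0$, and that either $m/\sqrt n\to\infty$ or $m=O(\sqrt n)$. Steps 1 to 4 prove (ii), which with $x=2$ implies (i) in the first situation. Step 5 treats the second. Rescale time so that $\tau=1$. In the rest of the Appendix a prime denotes a derivative in $t$. Constants implied by $\lesssim$ do not depend on the numbers $M,A,G$ introduced below, and inequalities are asserted for large $n$.

\emph{Step 1: a submodel.} Let $C\equiv1$. Let $R$ and all coordinates of $X$ and $W$ be independent, with $X_1$ uniform on $\{0,1\}$ and the other coordinates uniform on $\{-1,1\}$. Take $\gamma=0$ and $\beta=(\log z,0,\dots,0)$. Put $F(t)=e^{-t}$ and $\kappa=K-1$. For a smooth function $d$ with $d(0)=0$ that tends to zero in $C^1[0,1]$, define $F_k=e^{-\Lambda_k}$ by
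\[
F_1=F+\kappa d,\qquad F_2=\dots=F_K=F-d .
\]
Call this law $P_{z,d}$. The law of $U$ does not depend on $(z,d)$. According as $X_1=0$ or $1$, the survival function given $U$ is $F_k$ or $F_k^z$ for a labelled individual, and $F$ or $\bar F=K^{-1}\sum_kF_k^z$ for an unlabelled one. For $z=2$, we have exactly $\bar F=F^2+\kappa d^2$. Expanding in the exponent, for $z=2+\eps$ with $\eps\to0$,
\begin{equation}\label{exp}
\bar F=F^2+\kappa d^2-\eps tF^2+o(\eps)\quad\text{in }C^1[0,1].
\end{equation}

All conditional densities on $[0,1]$, and all probabilities of survival to time $1$, lie between positive constants. Let $\mathsf p$ be the density of $\mathcal O$, and let $\mathsf q$ be a perturbation that changes the survival functions just listed by functions $e$ with $e(0)=0$. Then
\begin{equation}\label{chi}
\int\frac{\mathsf q^2}{\mathsf p}\asymp\sum_{\rm unlabelled}\|e'\|_2^2+\rho\sum_{\rm labelled}\|e'\|_2^2 .
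\end{equation}

\emph{Step 2: the information in the submodel.} We have $1/\Sigma_{n,11}=\inf I(h,h)$ over directions with $a_{\beta,1}=1$. Take such a direction, with $\iota^2=I(h,h)\le1$. Put $\dot F_k=-F_kB_k$ and $\dot F=K^{-1}\sum_k\dot F_k$.

Discarding $W$ and $X_2,\dots,X_p$ cannot increase the information. It also removes the terms in $a_\gamma$ and $a_{\beta,2},\dots,a_{\beta,p}$, which are linear in centred independent variables. So (\ref{chi}) gives
\[
\|\dot F'\|_2+\sqrt\rho\max_k\|\dot F_k'\|_2+\Big\|\Big\{\frac zK\sum_k(F_k^{z-1}\dot F_k+F_k^z\log F_k)\Big\}'\Big\|_2\lesssim\iota .
\]
Now $K^{-1}\sum_kF_k\dot F_k=F\dot F+d(\dot F_1-\dot F)$. Set $w=d/\sqrt\rho$ and $y=2\sqrt\rho(\dot F_1-\dot F)$. If $z-2=o(\sqrt\rho)$, it follows that
\begin{equation}\label{wy}
\|y'\|_2\lesssim\iota,\qquad\|wy-2tF^2\|_\infty\le\|(wy-2tF^2)'\|_2\lesssim\iota+o(1).
\end{equation}
Since $2tF^2\ge2e^{-2}$ on $[1/2,1]$, there is a constant $c_0\in(0,1)$ such that
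\begin{equation}\label{alt}
\iota<c_0\quad\Longrightarrow\quad|wy|\ge e^{-2}\ \text{on }[1/2,1].
\end{equation}
In particular, $\Sigma_{n,11}(P_{2,0})\le c_0^{-2}$.

\emph{Step 3: two families with bounded efficient variance.} Suppose $m/\sqrt n\to\infty$. We shall fix $M$, then $A$, then $G$, each large. Let $\eps=M/\sqrt n=o(\rho)$ and $D=\lceil G\rho^{-1/(2s)}\rceil$. Let $\psi\ne0$ be smooth with compact support in $(0,1)$. For $\omega\in\{-1,1\}^D$ and $j\in\{0,1\}$, define
\begin{gather*}
\zeta_\omega(t)=\frac{A^3\sqrt\rho}{D}\sum_{l=1}^D\omega_l\psi(Dt-l+1),\qquad
r(t)=\frac{\eps F(t)^2(1-e^{-At})}{2\kappa A\sqrt\rho},\\
d_{j,\omega}(t)=A\sqrt\rho\,t+\zeta_\omega(t)+jr(t),\qquad P^{j,\omega}=P_{2+j\eps,\,d_{j,\omega}} .
\end{gather*}
The function $r$ and each of its derivatives are $o(\sqrt\rho)$. Hence $d_{j,\omega}=O(\sqrt\rho)$ in $C^1$. The H\"older norm of order $s$ of $\zeta_\omega'$ is $\lesssim A^3\sqrt\rho D^s\lesssim A^3G^s$. As $\lambda_k=-F_k'/F_k$, all the $P^{j,\omega}$ belong to $\mathcal P_n(s,L)$ for some $L=L(A,G)$.

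For these laws, $\|w\|_\infty\le2A$, and $\|w'\|_{L_2[1/2,1]}\gtrsim A^3$ when $A$ is large. Suppose that $\iota<c_0$. Then (\ref{alt}) gives $|y|\gtrsim1/A$ on $[1/2,1]$, and (\ref{wy}) gives
\[
A^2\lesssim\|w'y\|_2\le\|(wy)'\|_2+\|wy'\|_2\lesssim A .
\]
This is impossible for large $A$. Therefore
\begin{equation}\label{bdd}
\Sigma_{n,11}(P^{j,\omega})\le c_0^{-2}\qquad\text{for all }j,\omega .
\end{equation}

\emph{Step 4: the families cannot be separated.} Let $\mathsf p_{j\pm}$ be the density of $P^{j,\omega}$ when all signs equal $\pm1$. Put $u_{j\pm}=\mathsf p_{j\pm}/\mathsf p_{0+}-1$ and $v_\pm=u_{1\pm}-u_{0\pm}$, and let $\|\cdot\|$ be the norm of $L_2(2n\mathsf p_{0+})$. By (\ref{exp}) and $r^2=o(\eps)$, passing from $j=0$ to $j=1$ changes $\bar F$ by
\[
-\eps tF^2e^{-At}+2\kappa\zeta_\omega r+o(\eps)\quad\text{in }C^1 .
\]
The derivative of the first term has squared $L_2$ norm $\lesssim\eps^2/A$. The second term is $O(n^{-1/2})$ in $C^1$, with a constant depending only on $M$ and $A$, and it is odd in $\omega$. Each change $e$ in a labelled survival function satisfies
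\[
\rho\|e'\|_2^2\lesssim\rho(\|r'\|_2^2+\eps^2)\lesssim\eps^2/A .
\]
Thus (\ref{chi}) yields
\begin{equation}\label{vs}
\|v_++v_-\|^2\lesssim M^2/A,\qquad\|v_\pm\|^2\le c_{M,A},
\end{equation}
where $c_{M,A}$ denotes a constant that does not depend on $G$.

Let cell $l$ be the set of observations with a failure in $((l-1)/D,l/D]$, and let cell $0$ be the set of censored observations. On cell $l\ge1$, the density of $P^{j,\omega}$ is $\mathsf p_{j\omega_l}$. On cell $0$ it does not depend on $\omega$. Write $\|\cdot\|_l$ for the norm restricted to cell $l$. Among our laws, the unlabelled conditional densities differ by $O(\rho)$, by (\ref{exp}), and the labelled ones by $O(\sqrt\rho)$. Since $n\rho^{2+1/(2s)}$ is bounded,
\begin{equation}\label{cell}
\eta^2:=\max_{l\ge1,\,j,\,\pm}\|u_{j\pm}\|_l^2\le c_{M,A}\,n\rho^2/D\lesssim c_{M,A}/G .
\end{equation}
We take $G$ so large that $\eta\le1$.

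Draw $\omega$ uniformly, and let the sample size be Poisson with mean $2n$. For each $j$, the point processes in the different cells are then independent. Denote their laws by $Q_{jl}$. In a given cell, let $\mathcal L(u)$ be the likelihood ratio of the Poisson process with intensity $2n(1+u)\mathsf p_{0+}$ to that with intensity $2n\mathsf p_{0+}$. Under the latter, $\mathcal L(u)\mathcal L(v)$ has mean $\exp\langle u,v\rangle_l$. The density of $Q_{jl}$ is $\{\mathcal L(u_{j+})+\mathcal L(u_{j-})\}/2$, which is at least $1/2$ for $j=0$. Expanding the exponentials, for $l\ge1$ we obtain
\begin{align*}
\chi^2(Q_{1l},Q_{0l})&\le\frac12\sum_{i\ge1}\frac1{i!}\big\|u_{1+}^{\otimes i}+u_{1-}^{\otimes i}-u_{0+}^{\otimes i}-u_{0-}^{\otimes i}\big\|_l^2\\
&\lesssim\|v_++v_-\|_l^2+\eta^2(\|v_+\|_l^2+\|v_-\|_l^2),
\end{align*}
because $\|u_{1\pm}^{\otimes i}-u_{0\pm}^{\otimes i}\|_l\le i\eta^{i-1}\|v_\pm\|_l$. In cell $0$ both laws are Poisson and $v_+=v_-$, so their squared Hellinger distance is at most $\|v_++v_-\|_0^2$.

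The squared Hellinger distance is bounded by $\chi^2$ and is subadditive over products. By (\ref{vs}) and (\ref{cell}), its value between the two mixtures is $\lesssim M^2/A+c_{M,A}^2/G$. Given $M$, choose $A$ and then $G$ so that the total variation distance is at most $1/4$.

The Poisson sample contains at least $n$ observations with probability tending to one. So the two mixtures for samples of size $n$ are eventually at total variation distance at most $1/2$. Their values of $\beta_1$ differ by $\log(1+\eps/2)\ge\eps/4$. Hence every estimator has error at least $M/(8\sqrt n)$ with probability at least $1/4$ under some $P^{j,\omega}$. By (\ref{bdd}), any $M\ge8x/c_0$ proves (ii).

\emph{Step 5: the case $m=O(\sqrt n)$.} For $M\ge2$, let $\eps=M/\sqrt n$ and
\[
d(t)=\sqrt{\eps/\kappa}\;tF(t)\,(t+M^{-2})^{-1/2}.
\]
There is an $L$, not depending on $M$, such that $P_{2,0}$ and $P_{2+\eps,d}$ eventually lie in $\mathcal P_n(s,L)$. By (\ref{exp}), their functions $\bar F$ differ by $-\eps tF^2/(1+M^2t)+o(\eps)$, whose derivative has squared norm $\lesssim\eps^2/M^2$. Also $\|d'\|_2^2\lesssim\eps\log M$. By (\ref{chi}), the Kullback--Leibler divergence of the $n$-sample law under $P_{2+\eps,d}$ from that under $P_{2,0}$ is
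\[
\lesssim1+m\eps\log M\lesssim M\log M .
\]

Suppose that an estimator satisfied (\ref{clt}) along both sequences. The event $\{\beta_1^\dagger\ge\log(2+\eps)\}$ would have probability $p_1\to1/2$ under $P_{2+\eps,d}$. By Step 2, it would have probability $p_0\le\exp(-c_0^2M^2/8)+o(1)$ under $P_{2,0}$. The divergence is at least
\[
p_1\log(1/p_0)-\log2\ge c_0^2M^2/16-\log2-o(1).
\]
For large $M$ this is a contradiction.\fin

\subsection*{A.4 Proof of Theorem \ref{rate}}

Put $z=e^{\beta^\top X}$, $\pi_k=\pi_{k,\gamma}(W)$ and $\dot\pi_k=\dot\alpha_\theta h(\partial_k)$. The derivative of $P(T^0>t\mid Z)$ in direction $h$ is
\begin{equation}\label{eh}
e_h(t,Z)=\sum_k\big[\dot\pi_k-z\pi_k\{B_k(t)+a_\beta^\top X\,\Lambda_k(t)\}\big]e^{-z\Lambda_k(t)} .
\end{equation}

\emph{Proof of (i).} Suppose first that $\|h\|_{\theta,\infty}<\infty$. The variable $\Psi_\theta(f_{\theta,h})$ is also the score of $(\mathcal O,C)$ given $Z$. Differentiating $P(C\ge\tau,T^0\le t\mid Z)$ therefore gives
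\[
-P(C\ge\tau\mid Z)\,e_h(t,Z)=P\big[1\{C\ge\tau,T^0\le t\}\Psi_\theta(f_{\theta,h})\mid Z\big].
\]
By (c) and the Cauchy--Schwarz inequality, $Pe_h(t,Z)^2\lesssim t\,I(h,h)$. This extends to all of $H_\theta$ by density.

Let $a_V$ be the part of $a_\beta$ corresponding to $V$, and let $\bar\Lambda=\sum_k\pi_k\Lambda_k(t)\asymp t$. The terms of (\ref{eh}) that contain $a_V$ add up to $-z\bar\Lambda\,a_V^\top V+O(t^2|a_V|)$. The other terms form a function of $z$ whose coefficients depend only on $(t,W)$. This function vanishes at $z=0$, since $\sum_k\dot\pi_k=0$. Its $J$th derivative in $z$ is $O(t^{J-1/2}\|h\|_\theta)$ on bounded sets, since $|B_k(t)|\lesssim\sqrt t\|h\|_\theta$. By Taylor's formula,
\[
\frac{e_h(t,Z)}{z\bar\Lambda}=-a_V^\top V+\sum_{j=0}^{J-2}\psi_j(W)z^j+O\big(t|a_V|+t^{J-3/2}\|h\|_\theta\big)
\]
for bounded functions $\psi_j$ that depend on $t$ and $h$. Now (\ref{rich}) and (\ref{coer}), which for $\mu=P$ does not require (e), give
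\[
|a_V|\lesssim t|a_V|+t^{-1/2}(1+t^{J-1}\rho^{-1/2})\,I(h,h)^{1/2}.
\]
Take $t=c\rho^{1/(2J-2)}$ with $c>0$ small. Then $|a_V|^2\lesssim\rho^{-1/(2J-2)}I(h,h)$, which is the bound on $\Sigma_n$. The rate follows from Theorem \ref{main}.

\emph{Proof of (ii).} Let $x_1,\dots,x_J$ be the values of $X$, and $z_j=e^{\beta x_j}$. The derivative of $x\mapsto x-\sum_{j\le J-2}\psi_je^{j\beta x}$ is a nonzero polynomial in $e^{\beta x}$ of degree at most $J-2$. By Rolle's theorem, the function has at most $J-1$ zeros. So the vector $(x_i)_i$ is at positive distance from the span of the vectors $(z_i^j)_i$, $0\le j\le J-2$. Conditioning on $W$ gives (\ref{rich}).

For the lower bound, put $y_j(t)=x_j\sum_{k=1}^Kkt\,e^{-z_jkt}$. For $t>0$, define $B_1^0(t),\dots,B_J^0(t)$ by
\[
\sum_{k=1}^Je^{-z_jkt}B_k^0(t)=-y_j(t),\qquad j=1,\dots,J .
\]
This is a Vandermonde system whose nodes $e^{-z_jt}$ are at mutual distance $\asymp t$. By Lagrange's interpolation formula, $t^{J-2}B_k^0(t)$ extends analytically to $[0,\tau]$. Thus $|B_k^0|\lesssim t^{2-J}$ and $|(B_k^0)'|\lesssim t^{1-J}$.

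Let $t_0=\tau\rho^{1/(2J-2)}/2$. Let $\chi$ equal $0$ on $[0,t_0]$, equal $1$ on $[2t_0,\tau]$, and be linear in between. Choose $a_\beta=1$, $a_\gamma=0$, $B_k=\chi B_k^0$ for $k\le J$, and $B_k=0$ for $k>J$. Then $\|h\|_\theta^2\lesssim t_0^{3-2J}$. At $X=x_j$, (\ref{eh}) equals $-K^{-1}z_j(1-\chi)y_j$, whose derivative has squared $L_2$ norm $\lesssim t_0$. The conditional densities and survival probabilities are bounded below, so as in (\ref{chi}),
\[
\Sigma_n^{-1}\le I(h,h)\lesssim t_0+\rho\,t_0^{3-2J}\lesssim\rho^{1/(2J-2)} .
\]
Together with (i), this completes the proof.\fin

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P. J. and Ritov, Y. (1993). Efficient estimation using both direct and indirect observations. \emph{Theory Probab. Appl.} 38, 194--213.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

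Cox, D. R. (1972). Regression models and life-tables. \emph{J. Roy. Statist. Soc. B} 34, 187--220.

Detais, A. and Dupuy, J.-F. (2008). Maximum likelihood estimation in a partially observed stratified regression model with censored data. arXiv:0805.0745.

Dupuy, J.-F. and Leconte, E. (2009). A study of regression calibration in a partially observed stratified Cox model. \emph{J. Statist. Plann. Inference} 139, 317--328.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econom. Stud.} 49, 403--409.

Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. \emph{Rev. Econom. Stud.} 61, 607--629.

Huffer, F. W. and McKeague, I. W. (1991). Weighted least squares estimation for Aalen's additive risk model. \emph{J. Amer. Statist. Assoc.} 86, 114--129.

Kallus, N. and Mao, X. (2020). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.

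Ma, Y. and Wang, Y. (2012). Efficient distribution estimation for data with unobserved sub-population identifiers. \emph{Electron. J. Stat.} 6, 710--737.

Murphy, S. A. (1995). Asymptotic theory for the frailty model. \emph{Ann. Statist.} 23, 182--198.

Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. \emph{Ann. Statist.} 32, 723--753.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.

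Testa, L., Xu, Q., Lei, J. and Roeder, K. (2025). Semiparametric semi-supervised learning for general targets under distribution shift and decaying overlap. arXiv:2505.06452.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wong, K. Y., Zeng, D. and Lin, D. Y. (2022). Semiparametric latent-class models for multivariate longitudinal and survival data. \emph{Ann. Statist.} 50, 487--510.

Zhang, Y., Chakrabortty, A. and Bradic, J. (2021). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. arXiv:2104.06667.

}
\end{document}
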